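# Additive continuum-armed bandits under approximate sparsity: minimax regrets and the cost of not knowing which components are rough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Pu (2022) showed that continuum-armed bandits with an additive $\beta$-Hölder reward and $s$ nonzero components have minimax regret $\tilde\Theta(sT^{\frac{\beta+1}{2\beta+1}})$ in every dimension $d$, provided $s$ is at most a small power of the horizon $T$. We show that this rate does not extend to approximate sparsity. Suppose the Hölder seminorms of the components are at most one and their $q$th powers sum to at most $s$, where $0<q<1$. For $d\ge sT^{q/2}$ we prove a regret lower bound of order
$$s\,T^{\frac{\beta+1+q\beta}{2\beta+1+q\beta}}+s\,T^{\frac{1+q}{2}}.$$
Under the same restriction on $s$, an algorithm that knows the parameters of the class attains this bound up to a constant. The first exponent exceeds the univariate one for every $q>0$, in contrast with additive regression. The rate is also determined for all smaller $d$, up to a logarithmic factor at one value of $q$.

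Components of different smoothness are studied as well. Under the same restriction on $s$, the rate conjectured by Cai and Pu is correct when the smoothness of each coordinate is known. When the smoothness levels are known only up to a permutation, the minimax regret can be polynomially larger, and we determine it up to a factor of order at most $\sqrt{\ln T}$.

*Key words and phrases.* Additive model, approximate sparsity, bandits, minimax lower bound, optimal rate of convergence, regret.

## 1. Introduction

In a stochastic continuum-armed bandit (SCAB), a decision maker repeatedly evaluates an unknown function with noise and tries to maximize the sum of the values received (Agrawal (1995), Kleinberg (2004)). Under smoothness alone, the optimal regret approaches the trivial linear rate as the dimension grows (Liu, Wang and Singh (2021)). Cai and Pu (2022) showed that a sparse additive model removes the dependence on the dimension entirely.

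Their explanation is that a coordinate with no effect on the reward can be explored at no cost, so the relevant coordinates need not be identified. In applications, minor coordinates usually have small effects and not zero effects. This paper determines how far the result extends to that situation.

### 1.1. Additive SCAB

At round $t=1,\dots,T$, a possibly randomized algorithm $\mathcal A$ chooses $X_t\in[0,1]^d$ on the basis of past data and observes
$$Y_t=f(X_t)+\eta_t,\qquad f(x)=\sum_{j=1}^d f_j(x^{(j)}).$$
Its regret is $R_T(\mathcal A;f)=\mathbb E\sum_{t\le T}[\max f-f(X_t)]$. This is the sum over $j$ of the regrets of the individual coordinates.

Cai and Pu (2022) assume that each $f_j$ is $\beta$-Hölder and that only $s$ of them are nonzero. They prove a lower bound of order $sT^{\frac{\beta+1}{2\beta+1}}$. They match it up to a factor $\ln^3T$ when $s$ is below
$$s_T(\beta)=T^{\beta(\beta+1)/(4\beta+1)^2}.$$
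They also conjecture that the minimax regret is $\tilde\Theta(\sum_jT^{\frac{\beta_j+1}{2\beta_j+1}})$ when $f_j$ is $\beta_j$-Hölder.

The standard relaxation of exact sparsity places the norms of the components in an $\ell_q$ ball. For additive regression with Sobolev components, Yuan and Zhou (2016) proved that the minimax squared error over such a ball is of order $n^{-2\beta/(2\beta+1)}+(\ln d/n)^{1-q/2}$. This is the univariate rate plus the rate of the linear model. The analogous guess for bandits is
$$s\,T^{\frac{\beta+1}{2\beta+1}}+s\,T^{\frac{1+q}{2}}.\tag{1}$$

### 1.2. Main results and our contribution

The guess (1) is false. Let $0<q<1$ and $s\le s_T(\beta)$. Suppose the Hölder seminorms of the components are at most one and their $q$th powers sum to at most $s$. We prove that for $d\ge sT^{q/2}$ the minimax regret is, up to constants,
$$s\,T^{\frac{\beta+1+q\beta}{2\beta+1+q\beta}}+s\,T^{\frac{1+q}{2}}.\tag{2}$$
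This is polynomially larger than (1) whenever $(1+q)(1+q\beta)<2$. For example, when $\beta=s=1$ and $q=1/3$, the rate is $T^{7/10}$ while (1) gives $T^{2/3}$.

In this range of $q$, the minimax regret grows like $d^{\beta/(2\beta+1)}$ until it reaches (2). The whole difference between (1) and (2) comes from not knowing which components are large: an algorithm that is told their seminorms attains (1).

The same effect governs the conjecture on different smoothness levels. Suppose there are $s\le s_T(\min_j\beta_j)$ nonconstant components. If the smoothness of each coordinate is known, the conjectured rate is correct, without logarithms. If only the unordered list $\beta_1,\dots,\beta_s$ is known, the minimax regret is
$$\min_{B\ge1}\sum_{j=1}^s\Big(B+TB^{-\beta_j/(\beta_j+1)}\Big),$$
up to a factor of order at most $\sqrt{\ln T}$. The conjectured rate is the same expression with the minimum taken inside the sum.

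Finally, we treat an arbitrary list of smoothness levels and Hölder constants known up to a permutation. When the squared constants sum to at most one, we give its minimax regret up to one logarithmic factor.

None of our lower bounds needs the restriction on $s$.

### 1.3. Related literature

The closest precursors of our lower bound concern adaptation in univariate SCAB. Locatelli and Carpentier (2018) showed that no algorithm is rate optimal for two Hölder classes at once. Hadiji (2019) sharpened this: under side conditions, regret $B$ on a smoother class forces regret of order $TB^{-\beta/(\beta+1)}$ on the $\beta$-Hölder class. Krishnamurthy et al. (2019) proved a related bound for the Lipschitz constant, and Cai and Pu (2022) proved an additive version.

Those results compare the performance of an algorithm on two different classes. We use their idea of hiding a narrow bump in a slightly suboptimal region. In our construction, many weak components pay for the search for one bump, and this changes the minimax rate of a single known class. Costly information also drives the lower bound of Hao, Lattimore and Wang (2020) for sparse linear bandits. That bound uses a specially designed action set, whereas ours holds on the cube.

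Our algorithm builds on several earlier ideas:

- Passing to coarser partitions while remembering earlier results is due to Hadiji (2019).
- The halving step is a form of median elimination (Even-Dar, Mannor and Mansour (2006)).
- Separating the coordinates by random signs goes back to Spall (1992). See also Zimmert and Seldin (2018).
- Monitoring the loss against a baseline resembles conservative bandits (Wu et al. (2016)).

The guarantee we need is stronger than that of Hadiji (2019) in three ways. Its exploration cost decreases with the size of the component, it covers all $\beta>0$, and it has no confidence logarithms.

Additive regression with components of different smoothness is studied by van de Geer and Muro (2014). Sparse additive models for the covariates of a contextual bandit are studied by Wang, Zhang and Zhang (2025). We know of no earlier minimax rate for additive SCAB under approximate sparsity.

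### 1.4. Notation and definitions

Write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $h_i=2^{-i}$. For a set $S$, let $\|g\|_S=\sup_S|g|$ and $\operatorname{osc}(g;S)=\sup_Sg-\inf_Sg$. The constants $c,C>0$ may change from line to line. They, and the constants implied by $\asymp$, depend only on $q$ and on upper and lower bounds for the smoothness levels.

**Definition 1.** For $\beta>0$ and $m=\lceil\beta\rceil-1$, let $\|g\|_\beta$ be the smallest $L$ such that
$$|g^{(m)}(x)-g^{(m)}(y)|\le L|x-y|^{\beta-m}\quad\text{for all }x,y\in[0,1]$$
and such that, if $\beta\ge1$, $g$ is $L$-Lipschitz.

The balls of this seminorm are the Hölder classes of Cai and Pu (2022). We use three elementary facts:

- $\operatorname{osc}(g;[0,1])\le\|g\|_\beta$.
- The function $x\mapsto ax$ has seminorm $|a|$.
- On an interval of length $1/k$, $g$ is within $\|g\|_\beta k^{-\beta}$ of a polynomial of degree at most $m$.

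### 1.5. Organization

Section 2 treats approximate sparsity, with the lower bound in Section 2.1, the algorithm in Section 2.2 and the upper bound in Section 2.3. Section 3 considers different smoothness levels, and Section 4 general lists of Hölder classes. Section 5 is a discussion. All proofs are in Section 6.

## 2. Minimax optimal rates under approximate sparsity

The first assumption is in force throughout the paper.

**Assumption 1.** Given the past, the internal randomization of the algorithm and $X_t$, the noise satisfies $\mathbb Ee^{y\eta_t}\le e^{y^2/2}$ for all $y\in\mathbb R$.

For a class $\mathcal F$, let $R_T^*(\mathcal F)=\inf_{\mathcal A}\sup R_T(\mathcal A;f)$, where the supremum is over $f\in\mathcal F$ and over such noise. All our lower bounds use independent $N(0,1)$ noise.

**Assumption 2.** For some $\beta>0$, $0<q<1$ and integer $1\le s\le d$,
$$\max_j\|f_j\|_\beta\le1,\qquad\sum_{j=1}^d\|f_j\|_\beta^q\le s.$$

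Denote this class by $\mathcal F_q(s,d,\beta)$. The exactly sparse class corresponds to $q=0$, with $0^0=0$. Other fixed values of the noise level and the Hölder constant affect only the constants below.

To state the rate, put
$$D=\frac ds,\qquad\theta=\frac{\beta}{2\beta+1},\qquad\lambda=\frac1{q\beta}-\frac1\beta-1.$$
Let $q_\beta\in(0,\frac1{\beta+1})$ solve $(1+q)(1+q\beta)=2$. Then $\lambda\ge q$ if and only if $q\le q_\beta$, and $\lambda\le0$ if and only if $q\ge\frac1{\beta+1}$. Define
$$\rho=\begin{cases}\min\big\{(D/T)^\theta,\ T^{-\frac{\beta}{2\beta+1+q\beta}}\big\},&q\le q_\beta,\\[3pt]\min\big\{(D/T)^\theta,\ (D^{1-\lambda/q}/T)^{\frac{q\beta}{1+q\beta}},\ T^{-\frac{1-q}2}\big\},&q_\beta<q<\frac1{\beta+1},\\[3pt]\min\big\{(D^{1-\lambda}/T)^\theta,\ T^{-\frac{1-q}2}\big\},&q\ge\frac1{\beta+1}.\end{cases}\tag{3}$$
When $D\ge T^{q/2}$, the last entry of each line is the smallest, and $sT\rho$ is the larger of the two terms in (2).

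### 2.1. Minimax lower bound

**Theorem 1.** *For all $\beta>0$, $0<q<1$, $1\le s\le d$ and $T\ge1$,*
$$R_T^*\big(\mathcal F_q(s,d,\beta)\big)\ge c\,sT\rho.$$

All our lower bounds come from one construction. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ with maximum one and support inside $(0,1)$. For integers $1\le v\le k$, let $\varphi_{k,v}(x)=\varphi(2kx-v+1)$. It vanishes outside $I_{k,v}=(\frac{v-1}{2k},\frac v{2k})\subset(0,\frac12)$.

By scaling, for each $\bar\beta$ there is $\kappa_0\in(0,1]$ such that
$$\big\|\kappa_0(ax+2h\varphi_{k,v})\big\|_\beta\le hk^\beta\qquad\text{for }0\le a\le h,\ 0<\beta\le\bar\beta.\tag{4}$$

**Proposition 1.** *Let $0<\kappa\le1$, and let $J_1,J_2,\dots$ be disjoint blocks of coordinates. Give block $b$ a height $\epsilon_b>0$, an integer $k_b\ge1$ and slopes $a_j\in[0,\epsilon_b]$, $j\in J_b$, with $W_b:=\sum_{j\in J_b}a_j\ge\epsilon_b$. Let $\mathcal G$ consist of the functions*
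$$f(x)=\kappa\sum_b\Big(\sum_{j\in J_b}a_jx^{(j)}+\psi_b(x)\Big),$$
*where each $\psi_b$ is either zero or equal to $2\epsilon_b\varphi_{k_b,v}(x^{(j)})$ for some $j\in J_b$ and $v\le k_b$. Then*
$$R_T^*(\mathcal G)\ge\frac\kappa{64}\sum_b\min\Big\{T\epsilon_b,\ \frac{k_bW_b}{\epsilon_b^2}\Big\}.$$

The first term in the minimum is the cost of missing a bump. The second is the cost of searching for it. Every coordinate of the block has to be searched, and each pays in proportion to its slope.

### 2.2. Algorithm

#### 2.2.1. Paired comparisons and local polynomial fits

Each coordinate $j$ runs its own procedure on a feasible set $G_j\subset[0,1]$, which is a nonempty finite union of closed intervals or points. It maintains an *incumbent* $z_j\in G_j$.

Rounds are used in pairs. Before each pair, every coordinate names a test point $x_j\in G_j$, and independent uniform signs $\xi_j$ are drawn. Coordinate $j$ plays $(x_j,z_j)$ if $\xi_j=1$ and $(z_j,x_j)$ otherwise. From the two rewards $Y,Y'$ it computes $Z_j=\xi_j(Y-Y')$. We call this a *comparison at $x_j$*.

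Write $u_j=f_j-f_j(z_j)$. Then
$$Z_j=u_j(x_j)+\zeta_j,\qquad\zeta_j=\xi_j\sum_{j'\ne j}\xi_{j'}u_{j'}(x_{j'})+\xi_j(\eta-\eta').$$
Given the past, $\zeta_j$ has mean zero and is sub-Gaussian with variance proxy $2+\sum_{j'}\operatorname{osc}(f_{j'};G_{j'})^2$. In particular, its conditional variance is at most $3$ if
$$\sum_j\operatorname{osc}(f_j;G_j)^2\le1.\tag{5}$$

Fix a degree $l$ such that all smoothness levels are at most $l+1$. The *nodes* of a nonempty compact set $S$ are all its points if $|S|\le l+1$. Otherwise they are $l+1$ points of $S$ that maximize the absolute Vandermonde determinant. Ties are broken lexicographically throughout.

Let $\Pi_Su$ be the Lagrange interpolant of $u$ at the nodes. By maximality, each Lagrange basis polynomial is bounded by one in absolute value on $S$. Hence, for every polynomial $P$ of degree at most $l$,
$$\|\Pi_Su-u\|_S\le(l+2)\|u-P\|_S.\tag{6}$$

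The routine $\mathrm{Fit}(S,n)$ makes $\lceil n\rceil$ comparisons at each node of $S$ and returns the interpolant $\hat p$ of the averages. Under (5), conditionally on the past at the time of the call,
$$\mathbb E\|\hat p-\Pi_Su_j\|_S^2\le3(l+1)^2/n.\tag{7}$$

#### 2.2.2. The procedure

A *schedule* is a sequence $k_1,k_2,\dots$ in $\{0\}\cup[1,\infty)$ with finitely many nonzero terms. Epoch $i$ aims at accuracy $h=h_i$, and it is skipped if $k_i=0$. Otherwise, round $k_i$ up to a power of two $k$ and cut $[0,1]$ into $k$ closed bins of equal length. We drop the index $j$ and describe the three steps of the epoch.

*Screening step.* For each bin $b$, let $S_b$ be its intersection with $G$. For $r=i,i-1,\dots,0$, compute $\hat p=\mathrm{Fit}(S_b,4^{-r}h^{-2})$ and delete from $S_b$ the points where $\hat p<-A3^rh$. Here $A=12(l+2)$. A set that is or becomes empty is replaced by $\{z\}$.

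*Halving step.* At first all $k$ bins are alive. For $v=0,\dots,\log_2k$, compute $\hat p=\mathrm{Fit}(S_b,(4/3)^vh^{-2})$ for every living bin and give the bin the score $\max_{S_b}\hat p$. If more than one bin is alive, keep the half with the highest scores. At the last value of $v$ a single bin is alive, and $\hat x$ is a maximizer of its fit over $S_b$.

*Verifying step.* Make $h^{-2}$ comparisons at $\hat x$. If their average is positive, $\hat x$ becomes the incumbent for the next epoch.

The bins may be too wide for the true component, and then these steps can be very costly. We therefore *abort* them as soon as the sum of all values $Z$ observed in the epoch falls below $-A'k/h$. In that case the incumbent is unchanged. The constant $A'$ depends only on $l$ and is fixed in the proof of Lemma 3.

The three steps use at most $(\frac43+6+1)(l+1)k/h^2$ comparisons. We pad the epoch with comparisons at $z$ so that it contains exactly $9(l+1)k/h^2$ of them.

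> **Algorithm 1.** *Input:* the horizon $T$, the degree $l$, and a feasible set and a schedule for each coordinate.
>
> All coordinates do the following in parallel until round $T$.
> 1. Set $z=\min G$.
> 2. For each $i$ with $k_i>0$, in increasing order, run the screening, halving and verifying steps, subject to the abort rule.
> 3. After the last epoch, keep playing the incumbent.

Given smoothness levels $\beta_j$ and constants $L_j$, define
$$K_j(h)=(L_j/h)^{1/\beta_j}\,\mathbb 1\{h<L_j\}.$$
This is the number of bins that component $j$ needs at accuracy $h$.

**Proposition 2.** *Suppose (5) holds, $\|f_j\|_{\beta_j}\le L_j\le1$ and $\beta_j\le l+1$. Let $(k_i)$ be the schedule of coordinate $j$. Let $h_j^*$ be the largest $h_i$, $i\ge1$, with $k_i<K_j(h_i)$, or zero if there is none. Then, with $C$ depending only on $l$,*
$$\mathbb E\sum_{t\le T}\Big[\max_{G_j}f_j-f_j(X_t^{(j)})\Big]\le C\Big(\sum_{i\ge1}k_i\frac{L_j\wedge h_i}{h_i^2}+Th_j^*\Big).\tag{8}$$

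If $\sum_jL_j^2\le1$, we can take $G_j=[0,1]$. Otherwise a short preliminary phase provides the feasible sets.

**Lemma 1.** *Suppose $\|f_j\|_{\beta_j}\le L_j\le1$, $\underline\beta\le\beta_j\le l+1$ and $\sum_jL_j^q\le s$, where $0\le q<1$ and $1\le s\le T$. Put $\tau=s^{-1/(2-q)}$. There is a preliminary phase, depending only on $(s,q,\underline\beta,l,T)$, with*
$$n_0\le Cs\,\tau^{-2-1/\underline\beta}\ln(eT)$$
*rounds and the following property. If it is followed by Algorithm 1, the total regret is at most $s(n_0+1)$ plus the sum over $j$ of the right side of (8).*

### 2.3. Minimax upper bound

For the class $\mathcal F_q(s,d,\beta)$, define
$$\underline h=\max\{\rho/D,\ \rho^{1/(1-q)}\},\qquad K(h)=\Big(\frac{1\wedge(h/\rho)^{1/q}}{h}\Big)^{1/\beta}.$$
All coordinates use the schedule
$$k_i=K(h_i)\,\mathbb 1\{h_i\ge\underline h\}.\tag{9}$$
The bins become finer until the accuracy reaches $\rho$. After that they become coarser again, because further accuracy is sought only for the smaller components.

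**Theorem 2.** *Let $s\le s_T(\beta)$ and $l=\lceil\beta\rceil-1$. The preliminary phase followed by Algorithm 1 with schedule (9) satisfies*
$$\sup_{f\in\mathcal F_q(s,d,\beta)}R_T(\mathcal A;f)\le C\,\ell\,sT\rho.$$
*Here $\ell=\ln(eD)$ if both $q=\frac1{\beta+1}$ and $D<T^{q/2}$, and $\ell=1$ in all other cases.*

Theorems 1 and 2 give the following.

**Corollary 1.** *Let $s\le s_T(\beta)$. If $d\ge sT^{q/2}$, then*
$$R_T^*\big(\mathcal F_q(s,d,\beta)\big)\asymp sT^{\frac{\beta+1+q\beta}{2\beta+1+q\beta}}+sT^{\frac{1+q}2}.$$
*If $q\le q_\beta$, then for every $d\ge s$,*
$$R_T^*\big(\mathcal F_q(s,d,\beta)\big)\asymp\min\Big\{(d/s)^{\frac\beta{2\beta+1}}\,sT^{\frac{\beta+1}{2\beta+1}},\ sT^{\frac{\beta+1+q\beta}{2\beta+1+q\beta}}\Big\}.$$

### 2.4. Discussion of the minimax regret

To see where the new exponent comes from, take $s=1$. Up to constants, the class allows $h^{-q}$ linear components of slope $h$, one of which may carry a bump of height $h$ and width $h^{1/\beta}$. Finding the bump takes about $h^{-2-1/\beta}$ rounds, each costing $h^{-q}\cdot h$. Missing it costs $Th$. The two costs agree at $h=T^{-\beta/(2\beta+1+q\beta)}$.

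The linear part of this example may be revealed to the algorithm. For $q\le q_\beta$, the proof of Theorem 1 uses only functions that are exactly $s$-sparse apart from a known linear term with slopes at most $\rho$.

The difficulty disappears if the algorithm knows where the large components are.

**Proposition 3.** *Let $s\le s_T(\beta)$. Suppose the algorithm is given numbers $L_j$ with $\|f_j\|_\beta\le L_j\le1$ and $\sum_jL_j^q\le s$. Then regret at most $Cs\big(T^{\frac{\beta+1}{2\beta+1}}+T^{\frac{1+q}2}\big)$ is attainable.*

Under exact sparsity, knowing the support does not change the exponent of the regret. For $0<q<q_\beta$ and $d\ge sT^{q/2}$, the corresponding knowledge is worth a power of $T$.

## 3. Minimax regret under different smoothness levels

A *profile* is a list $\mathbf p=((\beta_j,L_j))_{j\le d}$ with $\beta_j\in[\underline\beta,\bar\beta]\subset(0,\infty)$ and $L_j\in[0,1]$. The *labelled* class $\mathcal F^{\rm lab}(\mathbf p)$ consists of the additive functions with $\|f_j\|_{\beta_j}\le L_j$ for all $j$. The *unlabelled* class $\mathcal F(\mathbf p)$ consists of the functions obtained from these by permuting the coordinates. The sparse class of Cai and Pu (2022) is an unlabelled class, since its support is unknown.

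In this section $L_j=1$ for $j\le s$ and $L_j=0$ for $j>s$. Put
$$\Lambda=\min_{B\ge1}\Big\{sB+T\sum_{j=1}^sB^{-\beta_j/(\beta_j+1)}\Big\}.$$
Let $\omega$ be the smaller of $\ln(eT)$ and the number of distinct values among $\beta_1,\dots,\beta_s$.

**Theorem 3.** *If $s\le s_T(\underline\beta)$, then*
$$R_T^*\big(\mathcal F^{\rm lab}(\mathbf p)\big)\asymp\sum_{j=1}^sT^{\frac{\beta_j+1}{2\beta_j+1}}\qquad\text{and}\qquad c\Lambda\le R_T^*\big(\mathcal F(\mathbf p)\big)\le C\sqrt\omega\,\Lambda.$$
*Both lower bounds hold for all $s\le d$.*

The first statement confirms the conjecture of Cai and Pu in the range of $s$ covered by their own upper bound. The second shows that the conjectured rate depends on knowing the labels.

For instance, let $r\ge1$ components have smoothness $\beta$ and let the other $s-r$ have smoothness $\alpha>\beta$. The labelled and unlabelled minimax regrets are then of order
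$$rT^{\frac{\beta+1}{2\beta+1}}+sT^{\frac{\alpha+1}{2\alpha+1}}\qquad\text{and}\qquad(s/r)^{\frac\beta{2\beta+1}}\,rT^{\frac{\beta+1}{2\beta+1}}+sT^{\frac{\alpha+1}{2\alpha+1}}.$$
With $r=\beta=1$, $\alpha=2$ and $s=d=\lfloor T^{1/15}\rfloor$, these are $T^{30/45}$ and $T^{31/45}$.

## 4. Minimax regret for general profiles

For an arbitrary profile, put $W(h)=\sum_j(L_j\wedge h)$ and
$$\Phi(h)=\min_{k\ge0}\Big\{\frac{kW(h)}{h^2}+Th\cdot\#\{j:K_j(h)>k\}\Big\},\qquad\Psi=\sum_{i\ge1}\Phi(h_i).$$
The first term is the cost of searching all coordinates with $k$ bins at accuracy $h$. The second is the loss on the components for which $k$ bins are too few.

**Theorem 4.** *For every profile, $R_T^*(\mathcal F(\mathbf p))\ge c\,\Psi/\ln(eT)$. If $\sum_jL_j^2\le1$, then also $R_T^*(\mathcal F(\mathbf p))\le C\,\Psi$.*

Thus, when $\sum_jL_j^2\le1$, a single nonrandom schedule shared by all coordinates is minimax optimal up to one logarithm.

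## 5. Discussion

The rate of Cai and Pu (2022) relies on the irrelevant coordinates being exactly irrelevant. Once they have small effects, the impossibility of adaptation in univariate SCAB enters the minimax rate of a fixed, known class.

Several questions remain. Our upper bounds restrict the total size of the signal, through $s\le s_T$ or $\sum_jL_j^2\le1$, and we do not claim that the lower bounds are tight beyond these ranges. We do not know whether the factors $\ell$, $\sqrt\omega$ and $\ln(eT)$ in Theorems 2, 3 and 4 can be removed. Finally, schedule (9) uses $q$. The cost of a search can be observed, so adaptation to $q$ may be possible, but we have not proved this.

## 6. Proofs

### 6.1. Proof of Proposition 1

Draw the $\psi_b$ independently. With probability $1/2$, set $\psi_b=0$. Otherwise place the bump at $(j,v)$ with probability $\pi_{jv}=a_j/(k_bW_b)$.

The regret is the sum of the regrets of the blocks. It therefore suffices to bound the average regret of one block, conditionally on the functions in the other blocks. We drop the index $b$.

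Let $\mathbb P_0$ be the law of the experiment when $\psi=0$, and $\mathbb P_{jv}$ its law when the bump is at $(j,v)$. Put
$$N_{jv}=\#\{t\le T:X_t^{(j)}\in I_{k,v}\},\qquad\bar N=\sum_{j,v}\pi_{jv}\mathbb E_0N_{jv}.$$
The two mean rewards differ by at most $2\epsilon$, and only when $X_t^{(j)}\in I_{k,v}$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{jv})\le2\epsilon^2\mathbb E_0N_{jv}$. Since $0\le N_{jv}\le T$, the inequalities of Pinsker and Jensen yield
$$\sum_{j,v}\pi_{jv}\mathbb E_{jv}N_{jv}\le\bar N+T\epsilon\sqrt{\bar N}.\tag{10}$$

Suppose first that $\bar N\le\min\{T/4,1/(16\epsilon^2)\}$. Then (10) is at most $T/2$. Under $\mathbb P_{jv}$ we have $\max f_j\ge2\kappa\epsilon$, while $f_j\le\kappa\epsilon$ outside $I_{k,v}$. The average regret of the block is therefore at least $\frac12\cdot\kappa\epsilon T/2$.

Suppose instead that $\bar N>\min\{T/4,1/(16\epsilon^2)\}$. Under $\mathbb P_0$, each round with $X_t^{(j)}<1/2$ costs coordinate $j$ at least $\kappa a_j/2$. The average regret of the block is then at least
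$$\frac12\cdot\frac\kappa2\sum_{j,v}a_j\mathbb E_0N_{jv}=\frac\kappa4kW\bar N\ge\frac\kappa{64}\min\Big\{T\epsilon,\frac{kW}{\epsilon^2}\Big\},$$
where we used $kW\ge\epsilon$. Summing over the blocks proves the claim. ∎

### 6.2. Proof of Theorem 1

The following lemma explains the definition of $\rho$. It is used for both the lower and the upper bound.

**Lemma 2.** *Let $m(h)=D\wedge h^{-q}$ and $\phi(h)=m(h)K(h)/h$. Then $T^{-\theta}\le\rho\le1$, and $K(h)\ge1$ and $m(h)\ge\rho/h$ on $[\underline h,1]$. Moreover*
$$\max_{\underline h\le h\le1}\phi(h)=T\rho,$$
*and the maximum is attained in $[\underline h,\rho]$.*

*Proof.* By (3), $\rho\le1$, so $\underline h\le\rho$. For $h\ge\underline h$ we have $Dh\ge\rho$ and $h^{1-q}\ge\rho$, which give the claims on $K$ and $m$.

The function $\phi$ is decreasing on $[\rho,1]$. For $h\le\rho$,
$$\phi(h)=\rho^{-1/(q\beta)}\min\{Dh^\lambda,h^{\lambda-q}\}.$$
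Recall that $1/\theta=2+1/\beta$. There are three cases.

If $\lambda\ge q$, this function is nondecreasing. Hence
$$\max\phi/\rho=\phi(\rho)/\rho=\min\{D\rho^{-1/\theta},\ \rho^{-1/\theta-q}\}.$$

If $0<\lambda<q$, it increases up to $D^{-1/q}$ and then decreases. Its maximum over $[\rho^{1/(1-q)},\rho]$ is at the point $h$ of that interval nearest to $D^{-1/q}$. Either $h=\rho$, or $h\ge D^{-1/q}$ and then $Dh\ge h^{1-q}\ge\rho$. In both cases $h\ge\underline h$, and
$$\max\phi/\rho=\min\{D\rho^{-1/\theta},\ D^{1-\lambda/q}\rho^{-1-1/(q\beta)},\ \rho^{-2/(1-q)}\}.$$

If $\lambda\le0$, it is nonincreasing. Since $m(\underline h)=\rho/\underline h$,
$$\max\phi/\rho=\rho^{-1/(q\beta)}\underline h^{\lambda-1}=\min\{D^{1-\lambda}\rho^{-1/\theta},\ \rho^{-2/(1-q)}\}.$$

In each case, every term in the minimum decreases in $\rho$ and equals $T$ when $\rho$ is the corresponding entry of (3). As $\rho$ is the smallest entry, the minimum equals $T$.

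Finally, $T\rho\ge\phi(\rho)\ge\rho^{-1-1/\beta}$ gives $\rho\ge T^{-\theta}$. ∎

Let $h\in[\underline h,\rho]$ maximize $\phi$. By Lemma 2, the integers
$$M=\lfloor\rho/h\rfloor,\qquad n=\lfloor m(h)h/\rho\rfloor,\qquad k=\lfloor K(h)\rfloor$$
are positive. Apply Proposition 1 with $sM$ blocks of $n$ coordinates each, all heights and slopes equal to $h$, $k_b=k$ and $\kappa=2^{-1/q}\kappa_0$. The blocks fit, since $sMn\le s\,m(h)\le d$.

A component without a bump has seminorm at most $2^{-1/q}h$. By (4), a component with a bump has seminorm at most $2^{-1/q}hk^\beta\le2^{-1/q}(h/\rho)^{1/q}\le1$. Therefore
$$\sum_j\|f_j\|_\beta^q\le\tfrac12s\,m(h)h^q+\tfrac12sMh/\rho\le s,$$
and $\mathcal G\subset\mathcal F_q(s,d,\beta)$.

In each block,
$$\frac{kW_b}{h^2}=\frac{kn}h\ge\frac{K(h)m(h)}{4\rho}=\frac{Th}4.$$
Since $M\ge\rho/(2h)$, Proposition 1 gives $R_T^*\ge\kappa sT\rho/512$. ∎

### 6.3. Proof of Proposition 2

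Fix the coordinate. Write $g=f_j$, $G=G_j$, $L=L_j$, $h^*=h_j^*$ and $\Delta(x)=\max_Gg-g(x)$. Call an epoch *valid* if, on each of its bins, $g$ is within $h$ of a polynomial of degree at most $l$.

**Lemma 3.** *Assume (5). Consider an epoch with accuracy $h=h_i$, $k$ bins and $n=9(l+1)k/h^2$ comparisons, made at $x_1,\dots,x_n$. Let $z$ and $z'$ be the incumbents before and after it, and let $u=g-g(z)$. If $A'$ is large enough in terms of $l$, then conditionally on the past at the start of the epoch:*

*(a) $\mathbb E\sum_{t\le n'}(-u(x_t))\le Ck/h$ for every $n'\le n$;*

*(b) $\mathbb E\Delta(z')\le\Delta(z)+Ch$;*

*(c) if the epoch is valid, $\mathbb E\Delta(z')\le\frac14\Delta(z)+Ch$.*

*Proof.* Write $Z_t=u(x_t)+\zeta_t$. Then $|u|\le1$ on $G$, and the $\zeta_t$ are martingale differences with conditional variance at most $3$. Let $\nu$ be the number of comparisons made before the padding begins. It is a stopping time.

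(a) Padding comparisons have $u(x_t)=0$. By optional stopping and the abort rule,
$$\mathbb E\sum_{t\le n'}(-u(x_t))=\mathbb E\sum_{t\le\nu\wedge n'}(-Z_t)\le\frac{A'k}h+\mathbb E\max_{t\le n}|Z_t|\le\frac{A'k}h+2\sqrt n\le\frac{Ck}h.$$

For (b) and (c) we use a *completed run*. It agrees with the actual run up to time $\nu$. If the steps were aborted, it finishes them with the noiseless answers $u(x)$. Its noise terms are again martingale differences with variance at most $3$, so (7) holds for it. From now on, $S_b$ and $\hat x$ refer to the completed run.

(b) Let $E$ be the absolute error of the average in the verifying step, so that $\mathbb EE\le\sqrt3\,h$. After an abort, $z'=z$. Without an abort,
$$u(z')\ge\max\{0,u(\hat x)\}-E.\tag{11}$$
This proves (b).

(c) Put $c_1=3(l+2)$, so that $A=4c_1$. The argument has four steps.

*First step: screening.* By (6), (7) and validity, a fit at level $r$ satisfies
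$$\mathbb E\|\hat p-u\|_{S_b}^2\le(c_12^rh)^2.$$
Fix a maximizer $x^*$ of $g$ on $G$ and a bin containing it. As $u(x^*)\ge0$, it can be deleted from that bin at level $r$ only if the error of the fit exceeds $A3^rh$. By Chebyshev's inequality, it is ever deleted with probability at most
$$\frac1{16}\sum_{r\ge0}(4/9)^r<\frac18.$$

Let $w_{b,r}=\max_{S_b}(-u)_+$ after level $r$. It is at most $A3^rh$ plus the error of the fit. Hence
$$\mathbb Ew_{b,r}^2\le(5c_13^rh)^2.\tag{12}$$

*Second step: halving.* The sets $S_b$ no longer change. Put $\mu_b=\max_{S_b}\Pi_{S_b}u$. In round $v$, the score of a living bin differs from $\mu_b$ by some $\delta_b$. By (7), conditionally on the start of the round, $\mathbb E|\delta_b|\le c_1(3/4)^{v/2}h$.

Let $b^*$ be a living bin with the largest $\mu_b$. If it is discarded, then $\mu_{b^*}-\mu_b\le|\delta_{b^*}|+|\delta_b|$ for every bin $b$ that is kept. Averaging over the kept bins shows that the largest living $\mu_b$ falls by at most
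$$|\delta_{b^*}|+\frac2{k2^{-v}}\sum_{b\text{ alive}}|\delta_b|.$$
This has expectation at most $3c_1(3/4)^{v/2}h$.

In the last round, $\Pi_{S_b}u(\hat x)\ge\mu_b-2\|\hat p-\Pi_{S_b}u\|_{S_b}$. Summing over $v$ and using (6) twice, we find that
$$V:=\max_{\bigcup_bS_b}u-u(\hat x)\ge0\qquad\text{satisfies}\qquad\mathbb EV\le Ch.\tag{13}$$

*Third step: aborts are unlikely.* Let $U$ be the sum of $(-u)_+$ over all test points of the completed run. Using (12), we bound the contribution of each step to $\mathbb EU$.

Screening contributes at most
$$(l+1)\sum_b\Big(1+\sum_{r<i}4^{-r}h^{-2}\,\mathbb Ew_{b,r+1}\Big)\le\frac{Ck}h.$$

By the Cauchy–Schwarz inequality over the living bins, and since $4/3<\sqrt2$, halving contributes at most
$$\sum_v2(l+1)(4/3)^vh^{-2}\,(k2^{-v})^{1/2}\Big(\sum_b\mathbb Ew_{b,0}^2\Big)^{1/2}\le\frac{Ck}h.$$

Verifying contributes at most $h^{-2}\sum_b\mathbb Ew_{b,0}\le Ck/h$.

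An abort implies $U+|\sum_{t\le\nu}\zeta_t|>A'k/h$. The left side has expectation at most $Ck/h+\sqrt{3n}\le C_1k/h$, where $C_1$ depends on $l$ but not on $A'$. With $A'=8C_1$, an abort has probability at most $1/8$.

*Fourth step.* Let $F$ be the event that $x^*$ is deleted or the steps are aborted. Then $\mathbb P(F)\le1/4$. Outside $F$ we have $\Delta(\hat x)=V$. By (11), in all cases
$$\Delta(z')\le\Delta(z)\mathbb 1_F+V+E.$$
Taking expectations and using (13) proves (c). ∎

We now prove Proposition 2. Let $e_i$ be the expected value of $\Delta$ at the incumbent after epoch $i$, skipped epochs included. Then $e_0\le1$.

Suppose $h_i>h^*$. If $L\le h_i$, then $e_i\le h_i$. Otherwise $k_i\ge(L/h_i)^{1/\beta_j}$, the epoch is valid, and Lemma 3(c) gives $e_i\le e_{i-1}/4+Ch_i$. By induction, $e_i\le Ch_i$ for all these $i$.

If $h_i\le h^*$, Lemma 3(b) gives $e_i\le e_{i-1}+Ch_i$. Summing the geometric series, we obtain
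$$e_i\le C(h_i+h^*)\quad\text{for all }i\ge0.$$
Letting $i\to\infty$ shows that the final incumbent has expected gap at most $Ch^*$.

We may assume that $T$ is even, since an extra round cannot decrease the regret. Let $T_i\le Ck_i/h_i^2$ be the nonrandom number of rounds of epoch $i$ that fall within the horizon. A comparison at $x$ has regret $2\Delta(z)-u(x)$. By Lemma 3(a), the regret of epoch $i$ is at most
$$T_ie_{i-1}+Ck_i/h_i\le C(k_i/h_i+T_ih^*).$$
It is also at most $T_iL\le Ck_iL/h_i^2$. Hence it is at most $Ck_i(L\wedge h_i)/h_i^2+CT_ih^*$.

Summing over $i$, with $\sum_iT_i\le T$, and adding the rounds after the last epoch proves (8). ∎

### 6.4. Proof of Lemma 1

Use the incumbent $0$ in every coordinate. Cut $[0,1]$ into $k=\lceil(8(l+2)/\tau)^{1/\underline\beta}\rceil$ closed bins, and on each bin $I$ compute $\mathrm{Fit}(I,C_2s\tau^{-2}\ln(eT))$. This uses the stated number of rounds. Let $G_j$ be the union, over the bins, of the points where the fit for coordinate $j$ is within $\tau/2$ of its maximum over all bins.

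The comparison noise has variance proxy at most $2+s$. Take $C_2$ large and fix a coordinate $j$. By the sub-Gaussian martingale inequality and a union bound over the $k(l+1)$ nodes, with probability at least $1-1/(2Ts^2)$ all its averages have error at most $\tau/(8(l+1))$. Call $j$ *accurate* in this case.

By (6), the fits of an accurate coordinate are within $\tau/4$ of $f_j-f_j(0)$. So $G_j$ contains the maximizers of $f_j$, and $\operatorname{osc}(f_j;G_j)\le\tau$.

At most $s\tau^{-q}\le s^2$ coordinates have $L_j>\tau$. If all of them are accurate, then
$$\sum_j\operatorname{osc}(f_j;G_j)^2\le\sum_j(L_j\wedge\tau)^2\le\tau^{2-q}s=1,$$
which is (5).

Hence, for each fixed $j$, with probability at least $1-1/T$ both (5) holds and $\max_{G_j}f_j=\max f_j$. On this event apply Proposition 2, conditionally on the preliminary phase. The complementary event contributes at most $L_j$ to the regret of coordinate $j$, and the phase itself at most $n_0L_j$. Since $\sum_jL_j\le s$, the lemma follows. ∎

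### 6.5. Proof of Theorem 2

Since $\tau\ge1/s$, we have $n_0\le Cs^{3+1/\beta}\ln(eT)$. Now $s\le s_T(\beta)$ and $(3\beta+1)(2\beta+1)<(4\beta+1)^2$. Together with Lemma 2, this gives
$$n_0\le CT^{1-\theta}\le CT\rho.\tag{14}$$
Put $L=L_j=\|f_j\|_\beta$. Since $\sum_j(L_j^q+1/D)\le2s$, it suffices to show that the right side of (8) is at most $C\ell\,T\rho(L^q+1/D)$.

Consider first $h_j^*$, assuming it is nonzero. If $h_i\ge\underline h$ and $h_i\ge\rho L^q$, then $k_i\ge K_j(h_i)$. Hence
$$h_j^*<\max\{\rho L^q,\ \rho/D,\ \rho^{1/(1-q)}\}.$$
Also $h_j^*<L$. So if $h_j^*<\rho^{1/(1-q)}$, then $h_j^*=(h_j^*)^{1-q}(h_j^*)^q\le\rho L^q$. In every case $Th_j^*\le T\rho(L^q+1/D)$.

Consider next the sum in (8). By Lemma 2,
$$k_i/h_i\le T\rho\max\{h_i^q,1/D\}.$$
As $0<q<1$, the terms with $h_i\ge D^{-1/q}$ contribute at most
$$T\rho\sum_ih_i^{q-1}(L\wedge h_i)\le CT\rho L^q.$$

Each remaining nonzero term has $\underline h\le h_i<D^{-1/q}$ and is at most $k_i/h_i\le T\rho/D$. The sequence $k_i/h_i$ is geometric with ratio $2^{1+1/\beta}$ while $h_i\ge\rho$, and with ratio $2^{-\lambda}$ while $\underline h\le h_i\le\rho$. If $\lambda\ne0$, these terms therefore sum to at most $CT\rho/D$.

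Now let $\lambda=0$, that is, $q=1/(\beta+1)$. At most $1+\log_2D$ of the $h_i$ lie in $[\underline h,\rho]$, which gives the factor $\ln(eD)$. If in addition $D\ge T^{q/2}$, then $\underline h\ge T^{-1/2}\ge D^{-1/q}$, and there are no remaining terms. ∎

### 6.6. Proof of Proposition 3

We allow different smoothness levels, for later use. Put $\theta_j=\beta_j/(2\beta_j+1)$ and $\epsilon_j=L_j^{1/(2\beta_j+1)}T^{-\theta_j}$. Give coordinate $j$ the schedule $k_i=K_j(h_i)\mathbb 1\{h_i\ge\epsilon_j\}$. Then $h_j^*\le L_j\wedge\epsilon_j$.

If $L_j\le\epsilon_j$, all $k_i$ vanish. Otherwise $\sum_ik_i/h_i\le2L_j^{1/\beta_j}\epsilon_j^{-1-1/\beta_j}=2T\epsilon_j$. So the right side of (8) is at most
$$CT(L_j\wedge\epsilon_j).\tag{15}$$

Now let $\beta_j=\beta$. As a function of $L_j$, the ratio $T(L_j\wedge\epsilon_j)/L_j^q$ is increasing on $(0,T^{-1/2}]$ and monotone on $[T^{-1/2},1]$. Its values at $T^{-1/2}$ and $1$ are $T^{(1+q)/2}$ and $T^{1-\theta}$. Summing over $j$ and using Lemma 1 and the first inequality of (14) completes the proof. ∎

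### 6.7. Proof of Theorem 3

Lemma 1 with $q=0$ gives $n_0\le Cs^{2+1/(2\underline\beta)}\ln(eT)$. For $s\le s_T(\underline\beta)$, the power of $s$ is at most $T^{(\underline\beta+1)/(8\underline\beta+2)}$. Hence the preliminary phase costs at most $Cs\sqrt T$.

*The labelled class.* The upper bound follows from (15), because $\sqrt T\le T^{1-\theta_j}$.

For the lower bound, apply Proposition 1 with $\kappa=\kappa_0$, blocks $\{j\}$ for $j\le s$, $a_j=\epsilon_j=T^{-\theta_j}$ and $k_j=\lfloor\epsilon_j^{-1/\beta_j}\rfloor$. By (4), $\mathcal G\subset\mathcal F^{\rm lab}(\mathbf p)$. Since $k_j/\epsilon_j\ge T\epsilon_j/2$, block $j$ contributes at least $cT^{1-\theta_j}$.

*The unlabelled class.* Put $\epsilon_j(B)=B^{-\beta_j/(\beta_j+1)}$, and let $B_*$ solve
$$sB=T\sum_{j\le s}\epsilon_j(B).$$
Since $1/B\le\epsilon_j(B)\le1$ for $B\ge1$, we have $\sqrt T\le B_*\le T$. One side of the equation increases in $B$ and the other decreases, so $sB_*\le\Lambda\le2sB_*$.

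For the upper bound, take $B=B_*/\sqrt\omega\ge1$. Give all coordinates the schedule
$$k_i=\max\{h_i^{-1/\beta_j}:j\le s,\ \epsilon_j(B)\le h_i\},\qquad\max\emptyset=0.$$
The coordinate carrying label $j$ then has $h^*\le\epsilon_j(B)\le\sqrt\omega\,\epsilon_j(B_*)$.

Each $k_i/h_i$ is at most $B$, and at most $\log_2B$ of them are nonzero. Moreover, each distinct smoothness level contributes at most $2B$ to $\sum_ik_i/h_i$. Therefore $\sum_ik_i/h_i\le C\omega B$. Constant components have no regret, so the total regret is at most
$$C\Big(s\omega B+T\sum_j\epsilon_j(B)+s\sqrt T\Big)\le C\sqrt\omega\,\Lambda.$$

For the lower bound, put $\epsilon_j=\epsilon_j(B_*)$ and $m_j=\lceil T\epsilon_j/B_*\rceil$. As $\sum_jT\epsilon_j/B_*=s$, we have $m_j\le s$ and $\sum_jm_j\le2s$.

Partition $\{1,\dots,s\}$ into as few groups as possible such that the $m_j$ in each group sum to at most $s$. Any two groups have total greater than $s$, so there are at most three groups. One of them, say $Q$, satisfies $\sum_{j\in Q}T\epsilon_j\ge sB_*/3$.

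For each $j\in Q$, take a block of $m_j$ coordinates among the first $s$, with the blocks disjoint. Give it height and slopes $\epsilon_j$ and $k_j=\lfloor\epsilon_j^{-1/\beta_j}\rfloor$, and let $\kappa=\kappa_0$. By (4), the coordinate carrying the bump of block $j$, if there is one, can be given label $j$. The other coordinates among the first $s$ are linear with slope at most one, and can take the remaining labels in $\{1,\dots,s\}$. Thus $\mathcal G\subset\mathcal F(\mathbf p)$.

Since $k_j/\epsilon_j\ge B_*/2$, we have $k_jm_j/\epsilon_j\ge T\epsilon_j/2$. Proposition 1 gives $R_T^*\ge c\sum_{j\in Q}T\epsilon_j\ge c\Lambda$. ∎

### 6.8. Proof of Theorem 4

*Upper bound.* The minimum defining $\Phi(h_i)$ is attained at $0$ or at some $K_j(h_i)\ge1$. Let $k_i$ be the smallest such minimizer. If $h_i\le T^{-1/2}$, then $W(h_i)/h_i^2\ge Th_i\,\#\{j:L_j>h_i\}$, so $k_i=0$. Thus $(k_i)$ is a schedule.

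Run Algorithm 1 with this schedule and $G_j=[0,1]$ in every coordinate. Condition (5) holds by assumption. Since $h_j^*\le\sum_ih_i\mathbb 1\{K_j(h_i)>k_i\}$, summing (8) over $j$ gives $C\Psi$.

*Lower bound.* We use Proposition 1 with $\kappa=\kappa_0$. We first show that $R_T^*\ge c\Phi(h)$ for every $h$.

Write $W=W(h)$, and reorder the profile so that $K_1\ge\dots\ge K_p>0=K_{p+1}$ at this $h$. If $p=0$, then $\Phi(h)=0$. Otherwise, taking $k=K_{r+1}$ shows that
$$\Phi(h)\le K_{r+1}W/h^2+Thr\qquad\text{for }0\le r\le p.$$
Let $r\ge1$ be the smallest index with $K_{r+1}W/h^2\le Thr$. Applying the last display at $r$ and at $r-1$ gives
$$\Phi(h)\le2\min\{Thr,\ K_rW/h^2\}.\tag{16}$$

Put $k=\lfloor K_r\rfloor\ge1$, so that $hk^{\beta_b}\le L_b$ for all $b\le r$. We form $r$ blocks with height $h$, $k_b=k$, slopes $a_j=L_j\wedge h$ and $W_b\ge\max\{h,W/(4r)\}$.

- If $W\le4rh$, take the blocks $\{1\},\dots,\{r\}$. Then $\mathcal G\subset\mathcal F(\mathbf p)$ by (4).
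- If $W>4rh$, the slopes $a_j$ with $j>r$ are each below $W/(4r)$ and sum to more than $3W/4$. Adding them one at a time gives $r$ disjoint blocks with $W/(2r)\le W_b\le3W/(4r)$. The components $1,\dots,r$ are zero. If the bump of block $b$ is in coordinate $j$, exchange the labels $j$ and $b$. By (4), again $\mathcal G\subset\mathcal F(\mathbf p)$.

Proposition 1 and (16) now give
$$R_T^*\ge c\,r\min\Big\{Th,\ \frac{K_rW}{8rh^2}\Big\}\ge c\Phi(h).$$

It remains to treat the small scales. Taking $k=0$ shows that
$$\sum_{i:\,h_i\le T^{-1/2}}\Phi(h_i)\le2TW(T^{-1/2}).$$
For each $j$ with $L_j>0$, take the block $\{j\}$ with $a_j=\epsilon_j=L_j\wedge T^{-1/2}$ and $k_j=1$. By (4) and Proposition 1, $R_T^*\ge cTW(T^{-1/2})$.

At most $\log_2T$ of the $h_i$, $i\ge1$, exceed $T^{-1/2}$. Therefore $\Psi\le C\ln(eT)\,R_T^*$. ∎
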